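# The Complexity of the Separated Ackermann Fragment — From 2-NExpTime to Tower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voigt's separated Ackermann fragment (SAF) admits arbitrary quantifier prefixes and instead restricts which variables may share an atom. It is decidable by a translation into the class $\exists^*\forall\exists^*$ that may spend one exponential per quantifier. We determine how far this decision procedure can be improved. Without equality, satisfiability is 2-NExpTime-complete for relational sentences, 2-ExpSpace-complete with a single unary function symbol, and 3-ExpTime-complete with any other nonempty set of function symbols. In the relational case, smallest models have doubly exponential size in the worst case. This corrects a NExpTime bound attributed to the fragment. With equality and no function symbols, satisfiability is Tower-complete. The same holds for the equality-free separated Gödel–Kalmár–Schütte fragment, which also turns out to be strictly more expressive than the prefix class it extends.

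## 1 Introduction

The decidable prefix classes of first-order logic are known, and so is the complexity of most of them [1]. Voigt [9, 10, 11] observed that their prefix restrictions can be relaxed when suitable sets of variables are *separated*, that is, never meet in an atom. Applied to the Ackermann fragment (AF), the equality-free relational class $\exists^*\forall\exists^*$, this yields the *separated Ackermann fragment* (SAF), called the generalized Ackermann fragment in the earlier works.

SAF translates into AF, also in the presence of function symbols or equality [11, Theorem 5.8]. The translation gives only a non-elementary upper bound for satisfiability. The lower bound noted in [11] is NExpTime-hardness, inherited from monadic logic. Fiuk, Kieroński, and Michielini [3] later proved that Maslov's class $\overline K$ has exponential-size models, and listed NExpTime-completeness of the generalized Ackermann fragment among the consequences. For the fragment as defined in [11], that consequence fails. Their theorem about $\overline K$ is unaffected (see Section 4.3).

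The following example shows why. Read unary predicates $P_1,\dots,P_n$ as assigning an $n$-bit *position* to each element. Let $v\sim v'$ abbreviate $\bigwedge_i(P_i(v)\leftrightarrow P_i(v'))$, and consider the SAF sentence

$$\forall x z\,\exists y\,\forall x'\,\exists u.\ u\sim x'\wedge\bigl(E(y,x')\leftrightarrow (E(x,u)\vee x'\sim z)\bigr).$$

Suppose that the $E$-successors of $x$ are exactly the elements whose positions lie in a set $W$. Then the same holds for $y$, with the position of $z$ added to $W$. If all positions occur and some element has no successors, we obtain $2^{2^n}$ distinct elements.

It is natural to try to iterate this construction. We show that without equality this is impossible, although function symbols raise the complexity further. For a set $F$ of function symbols of positive arity, let SAF$[F]$ be the equality-free fragment in which constants and symbols from $F$ may occur.

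**Theorem 1.1.** Under polynomial-time reductions, satisfiability for SAF$[F]$ is

- (a) 2-NExpTime-complete if $F=\emptyset$,
- (b) 2-ExpSpace-complete if $F$ consists of one unary symbol,
- (c) 3-ExpTime-complete for every other $F$.

The lower bounds use only unary and binary predicates and no constants.

| Prefix class | Its complexity | Separated extension | Reference |
|---|---|---|---|
| AF | ExpTime | 2-NExpTime | Theorem 1.1(a) |
| AF, one unary function | ExpTime | 2-ExpSpace | Theorem 1.1(b) |
| AF, arbitrary functions | ExpTime | 3-ExpTime | Theorem 1.1(c) |
| AF with equality | NExpTime | Tower | Theorem 6.3 |
| Gödel–Kalmár–Schütte (GKS) | NExpTime | Tower | Theorem 6.3 |

*Table 1. All entries are completeness results. The second column is classical [1, 4].*

Our contributions are the following.

1. We reduce satisfiability for SAF$[F]$ nondeterministically to satisfiability of $\exists^*\forall$ sentences over $F$ of doubly exponential length, regardless of the number of quantifier alternations (Section 3).
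2. We prove matching lower bounds for every $F$. For relational equality-free sentences of length $\ell$, we show that smallest models have worst-case size $2^{2^{\Theta(\ell)}}$ (Sections 4 and 5).
3. We show that no elementary bound extends to SAF with equality or to the separated GKS fragment (SGKS). We also give a counterexample to the equivalence of SGKS and GKS stated in [11, Theorem 6.6], and repair the decidability proof based on it (Section 6).

## 2 Preliminaries

### Syntax

Formulas are built from quantifier-free formulas using $\wedge,\vee,\forall,\exists$. Distinct quantifiers bind distinct variables; names reused in displayed formulas are understood to be renamed apart. Equality, written $\approx$, is available only where we say so. Constants do not count as function symbols. The length of a formula is its number of symbol occurrences.

**Definition 2.1 (SAF, [11, Definition 5.1]).** A sentence belongs to SAF if its existential variables can be partitioned into a set $Y$ and sets $U_x$, one for each universal variable $x$, such that:

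- (i) every $u\in U_x$ is quantified within the scope of $\forall x$;
- (ii) the variables of each atom lie in $Y$, or in $Y_x\cup\{x\}\cup U_x$ for some $x$.

Here $Y_x$ is the set of those $y\in Y$ whose scope contains $\forall x$.

Voigt states the definition for prenex sentences. This makes no difference, since pulling out quantifiers from left to right preserves (i) and (ii). Unless stated otherwise, SAF sentences are relational and equality-free.

### Additional Notation

Structures $\mathcal A,\mathcal B$ have domains $\mathsf A,\mathsf B$. We write $[k]=\{1,\dots,k\}$, and $w[i]$ for bit $i$ of a number $w$, with bit $0$ least significant. Tower is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Tower-hardness refers to elementary reductions [6].

A *domino system* consists of a finite set $D$ and relations $H,V\subseteq D^2$. A *tiling* of $\mathbb Z_N^2$ with *initial condition* $d_0,\dots,d_{k-1}$ is a map into $D$ that sends $(i,0)$ to $d_i$, horizontally consecutive points to a pair in $H$, and vertically consecutive points to a pair in $V$.

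**Proposition 2.2 (from [1, Theorem 6.1.2]).** For every language in $\mathrm{NTime}(t)$, where $t(k)\ge k$, there are a domino system, a polynomial $p$, and a polynomial-time map from inputs to initial conditions with the following property. For every $N\ge p(t(k))$, an input of length $k$ is in the language if and only if $\mathbb Z_N^2$ has a tiling with the corresponding initial condition.

## 3 Reduction of SAF to the Class $\exists^*\forall$

Voigt [9] analyzes separated quantification through *fingerprints*, which are nested sets of atoms. Each level of nesting costs an exponential. We use a flat variant that records only which truth assignments an element can realize together with its witnesses.

This loses information, because the witnesses must be chosen one by one, in response to later universal choices. Without equality, we can restore that ability by creating new witnesses.

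Throughout the section, fix an SAF$[F]$ sentence

$$\varphi=\exists\bar v_0\,\forall x_1\exists\bar v_1\dots\forall x_m\exists\bar v_m.\ \psi$$

of length $\ell$, with $\psi$ quantifier free and, without loss of generality, $\bar v_0$ nonempty.

### 3.1 Plans

List $U_{x_j}$ in prefix order as $u_{j,1},\dots,u_{j,k_j}$, and put $u_{j,0}:=x_j$. Let $\mathrm{At}_j$ consist of the atoms of $\psi$ that contain some $u_{j,i}$. The largest such $i$ is the *stage* of the atom. Let $\mathrm{At}_0$ consist of the remaining atoms. By Definition 2.1, the sets $\mathrm{At}_0,\dots,\mathrm{At}_m$ are pairwise disjoint.

A *$j$-type* $\tau$ is a truth assignment on $\mathrm{At}_j$, also viewed as a conjunction of literals. Its restriction to the atoms of stage at most $i$ is $\tau|i$. A *$j$-profile* $\pi$ is a nonempty set of $j$-types that have a common restriction to stage $0$, denoted $\pi|0$. There are at most $2^{2^\ell}$ $j$-profiles.

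**Definition 3.1 (Plan).** A *plan* is a tree $T$ with all leaves at depth $m$. Each node $h$ at depth $j\ge1$ carries a $j$-profile $\pi_h$, and siblings carry distinct profiles. Each leaf $\lambda$ also carries a truth assignment $\alpha_\lambda$ on the atoms of $\psi$ that makes $\psi$ true. Counting each node among its own ancestors, we require:

- (P1) If $h$ is the ancestor of $\lambda$ at depth $j\ge1$, then the restriction of $\alpha_\lambda$ to $\mathrm{At}_j$ belongs to $\pi_h$.
- (P2) If $\lambda,\lambda'$ have the same ancestor at depth $j$, then $\alpha_\lambda,\alpha_{\lambda'}$ agree on all atoms whose variables are among $\bar v_0,x_1,\dots,x_j,\bar v_j$.

For every node $h$ at depth $j$ and every $y\in Y\cap\bar v_j$, introduce a constant $c_{h,y}$. Let $\theta_h$ be the substitution that replaces each $y\in Y\cap\bar v_i$, $i\le j$, by $c_{g,y}$, where $g$ is the ancestor of $h$ at depth $i$. On $\mathrm{At}_j$, the substitution $\theta_h$ acts like that of the parent of $h$.

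Let $S$ consist of all constants $c_{h,y}$ and all terms $s\theta_\lambda$, where $\lambda$ is a leaf and $s$ is a subterm of $\psi$ with no variables outside $Y$. The set $S$ is closed under subterms. For $h$ at depth $j\ge1$, define

$$\mathrm{Real}_h(x_j):=\bigwedge_{\tau\in\pi_h}\bigl(\exists u_{j,1}\dots u_{j,k_j}.\ \tau\theta_h\bigr),\qquad \mathrm{Base}_h(x_j):=(\pi_h|0)\theta_h .$$

Let $\Phi_T$ be the conjunction of the following sentences:

1. for each leaf $\lambda$ and each $A\in\mathrm{At}_0$, the literal $A\theta_\lambda$ or $\neg A\theta_\lambda$, as prescribed by $\alpha_\lambda$;
2. $\exists x.\,\mathrm{Real}_h(x)$, for each non-root node $h$;
3. $\bigvee_{h\text{ child of }g}\mathrm{Real}_h(s)$, for each inner node $g$ and each $s\in S$;
4. $\forall x.\,\bigwedge_{g\text{ inner}}\ \bigvee_{h\text{ child of }g}\mathrm{Base}_h(x)$.

The only universal quantifier has a quantifier-free scope, so $\Phi_T$ has a prenex form with prefix $\exists^*\forall$. It uses no new function symbols.

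We have $|T|\le(m+1)2^{m2^\ell}$ and $|S|\le2\ell|T|$. Hence both $T$ and $\Phi_T$ can be written down with $2^{2^{O(\ell)}}$ bits. Checking that $T$ is a plan and computing $\Phi_T$ take time $2^{2^{O(\ell)}}$.

### 3.2 Correctness

**Lemma 3.2.** If $\varphi$ is satisfiable, then so is $\Phi_T$ for some plan $T$.

*Proof.* Let $\mathcal A\models\varphi$. We construct $T$ from the root downwards. Each node $h$ at depth $j$ receives an assignment $\beta_h$ of $\bar v_0,x_1,\dots,x_j,\bar v_j$ under which the rest of $\varphi$ holds. For the root, choose witnesses for $\bar v_0$.

Let $g$ have depth $j-1<m$. The *profile of $a\in\mathsf A$* is the set of $j$-types obtained by extending $\beta_g$ with $x_j\mapsto a$ and arbitrary values for $U_{x_j}$. For every profile that occurs, create a child $h$ labeled with it. Obtain $\beta_h$ by choosing an element with this profile for $x_j$, and then witnesses for $\bar v_j$.

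Let $\alpha_\lambda$ record the truth values of the atoms under $\beta_\lambda$. Then (P1) and (P2) hold. Interpret $c_{h,y}$ as $\beta_h(y)$. Sentences (1) and (2) hold by construction. For each inner node $g$, every element satisfies $\mathrm{Real}_h$ for the child $h$ labeled with its profile. This gives (3) and (4). ∎

**Lemma 3.3.** If $\Phi_T$ is satisfiable for some plan $T$, then so is $\varphi$.

*Proof.* Let $\mathcal A\models\Phi_T$, where $\mathcal A$ interprets all symbols of $\varphi$ and all $c_{h,y}$. An *anchor* is a pair $(h,d)$ with $\mathcal A\models\mathrm{Real}_h(d)$. By (2) and (3), we can choose a set $R$ of at most $|T|(|S|+1)$ anchors that contains

- an anchor $(h,d)$ for each non-root node $h$, and
- for each inner node $g$ and each $s\in S$, an anchor $(h,s^{\mathcal A})$ with $h$ a child of $g$.

Let $\rho=(h,d)\in R$ with $h$ at depth $j$. For each $i\in[k_j]$ and each $\sigma\in\{\tau|i:\tau\in\pi_h\}$, introduce a unary symbol $G_{\rho,i,\sigma}$. For each such symbol, fix elements $e_1,\dots,e_i$ such that $\sigma\theta_h$ holds in $\mathcal A$ under $x_j\mapsto d$ and $u_{j,\nu}\mapsto e_\nu$. These choices need not be coherent between different symbols.

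The domain $\mathsf B$ consists of all ground terms over the symbols of $\varphi$, the $c_{h,y}$, and the $G_{\rho,i,\sigma}$. Constants and function symbols are interpreted freely. Call $G_{\rho,i,\sigma}(t)$ a *witness term*. Order the witness terms linearly, first by the depth of $t$, then by $i$, and then arbitrarily.

For each witness term $\gamma=G_{\rho,i,\sigma}(t)$, with associated elements $d,e_1,\dots,e_i$, define $\mathrm{val}_\gamma:\mathsf B\to\mathsf A$ recursively:

- (V1) If $t\notin S$, then $\mathrm{val}_\gamma(t):=d$.
- (V2) $\mathrm{val}_\gamma(G_{\rho,\nu,\sigma|\nu}(t)):=e_\nu$ for $\nu\in[i]$. All other witness terms are sent to $d$.
- (V3) For all remaining terms, including constants, $\mathrm{val}_\gamma(f(t_1,\dots,t_r)):=f^{\mathcal A}(\mathrm{val}_\gamma(t_1),\dots,\mathrm{val}_\gamma(t_r))$.

Since $S$ is closed under subterms and contains no witness term, $\mathrm{val}_\gamma(s)=s^{\mathcal A}$ for all $s\in S$.

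A ground atom without witness subterms receives the same truth value in $\mathcal B$ as in $\mathcal A$. Any other atom $P(\bar t)$ is true in $\mathcal B$ if and only if $\mathrm{val}_\gamma(\bar t)\in P^{\mathcal A}$, where $\gamma$ is its greatest witness subterm.

**Claim.** For every inner node $g$, say at depth $j-1$, and every $t\in\mathsf B$, there is $\rho=(h,d)\in R$ with $h$ a child of $g$ such that, for every $\tau\in\pi_h$, the conjunction $\tau\theta_h$ holds in $\mathcal B$ under

$$x_j\mapsto t,\qquad u_{j,i}\mapsto G_{\rho,i,\tau|i}(t)\quad(i\in[k_j]).\tag{$*$}$$

*Proof.* We first find $a\in\mathsf A$ such that, under $\theta_g$, the stage-$0$ atoms have the same values at $t$ in $\mathcal B$ as at $a$ in $\mathcal A$. If $t$ has no witness subterm, take $a=t^{\mathcal A}$.

Otherwise, let $\gamma$ be the greatest witness subterm of $t$, let $t_0$ be the argument of $\gamma$, and take $a=\mathrm{val}_\gamma(t)$. A stage-$0$ atom contains $x_j$, so its instance is evaluated through $\mathrm{val}_\gamma$. Consider a subterm of the atom. If it does not contain $x_j$, its instance lies in $S$. If it properly contains $x_j$, its instance starts with a symbol of $\varphi$ and is deeper than $t_0$, so (V3) applies. By induction, $\mathrm{val}_\gamma$ sends the instance of each subterm to its value in $\mathcal A$ under $x_j\mapsto a$, as required.

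We now choose $\rho$. If $t\in S$, take an anchor $(h,t^{\mathcal A})\in R$ with $h$ a child of $g$. Otherwise, use (4) to find a child $h$ with $\mathcal A\models\mathrm{Base}_h(a)$, and take any $(h,d)\in R$. In both cases, the stage-$0$ literals of every $\tau\in\pi_h$ hold at $t$.

Next, consider an atom of stage $i\ge1$. The greatest witness subterm of its instance under $(*)$ is $\gamma=G_{\rho,i,\tau|i}(t)$. We have $\mathrm{val}_\gamma(t)=d$, by the choice of $\rho$ if $t\in S$, and by (V1) otherwise. By (V2), the value of $u_{j,\nu}$ is sent to $e_\nu$ for $\nu\le i$.

Subterms with variables only from $Y$ have instances in $S$. Every other non-variable subterm has an instance that starts with a symbol of $\varphi$ and is deeper than $t$, so (V3) applies to it. Hence the atom has the truth value that it has in $\mathcal A$ at $d,e_1,\dots,e_i$. This is the value prescribed by $\tau|i$. ◇

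We describe a winning strategy for the existential player in the evaluation game for $\varphi$ on $\mathcal B$. She maintains a node of $T$, initially the root.

- When her opponent plays $t_j$ for $x_j$, she obtains $\rho_j=(h,d)$ from the Claim and moves to $h$.
- For $y\in Y$ she plays $c_{h,y}$, where $h$ is the current node.
- For $u_{j,i}$ she plays $G_{\rho_j,i,\sigma}(t_j)$. Here $\sigma$ is the restriction of $\alpha_\lambda$ to the atoms of $\mathrm{At}_j$ of stage at most $i$, for any leaf $\lambda$ below the current node.

In the last case, the symbol exists by (P1), and it is independent of $\lambda$ by (P2).

The play ends at a leaf $\lambda$. By (1), the atoms of $\mathrm{At}_0$ have the values given by $\alpha_\lambda$. By (P1) and the Claim, so do the atoms of every other $\mathrm{At}_j$. Thus $\psi$ holds. ∎

Without function symbols, the construction can be made finite. We use three cyclically arranged pools of witnesses, a device familiar from two-variable logic [5].

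**Theorem 3.4.** Every satisfiable SAF$[\emptyset]$ sentence of length $\ell$ has a model of size $2^{2^{O(\ell)}}$.

*Proof.* Take $T$ from Lemma 3.2, and $\mathcal A$, $R$, and the symbols $G_{\rho,i,\sigma}$ as above. The new domain consists of $S$ and formal elements $G_{\rho,i,\sigma}(l)$ of *level* $l\in\mathbb Z_3$. Its size is at most $|S|+3|R|\ell2^\ell$.

For $\gamma=G_{\rho,i,\sigma}(l)$, let $\mathrm{val}_\gamma$ send each $s\in S$ to $s^{\mathcal A}$, each $G_{\rho,\nu,\sigma|\nu}(l)$ with $\nu\in[i]$ to $e_\nu$, and everything else to $d$.

Atoms over $S$ are evaluated as in $\mathcal A$. If the levels of an atom's arguments form the set $\{l\}$ or $\{l-1,l\}$, evaluate it through $\mathrm{val}_\gamma$, where $\gamma$ is the first argument of level $l$ with maximal index $i$. Atoms in which all three levels occur are false.

The Claim remains true if $(*)$ assigns $G_{\rho,i,\tau|i}(l+1)$ to $u_{j,i}$, where $l$ is the level of $t$, or $0$ if $t\in S$. For stage $0$, take $a=t^{\mathcal A}$ if $t\in S$ and $a=\mathrm{val}_t(t)$ otherwise, and choose $\rho$ as before. An atom of stage $i\ge1$ is evaluated through $\gamma=G_{\rho,i,\tau|i}(l+1)$, and again $\mathrm{val}_\gamma$ sends the values of $x_j,u_{j,1},\dots,u_{j,i}$ to $d,e_1,\dots,e_i$. The strategy now wins as before. ∎

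### 3.3 Upper Bounds

**Lemma 3.5.** Satisfiability of equality-free $\exists^*\forall$ sentences is in NP without function symbols, in PSpace with one unary function symbol, and in ExpTime with arbitrary function symbols.

*Proof.* Grädel [4] proved the last statement even for the prefix $\exists^*\forall\exists^*$. For the other two, Skolemize to obtain $\forall x.\,\chi(x)$ with at least one constant. By Herbrand's theorem, we must test the ground instances for propositional satisfiability. Without function symbols there are polynomially many.

With one unary symbol $f$, the instances are $\chi(f^i(c))$. Let $d\ge1$ bound the term depth in $\chi$. Let $J$ be the set of atoms in the instances with $i\le d$. It has polynomial size. Guess truth values on $J$ that satisfy these instances.

An atom of $\chi(f^i(c))$ outside $J$ has an argument $f^{i+a}(c)$ with $i>d$ and $0\le a\le d$. This argument is deeper than every ground term of $\chi$. So if the atom also occurs in $\chi(f^{i'}(c'))$, then $c'=c$ and $|i-i'|\le d$.

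We can therefore treat each $c$ separately, guessing truth values for consecutive instances and retaining only those for $J$ and the last $d$ instances. For exponents above $2d$, instances of atoms containing $x$ lie outside $J$, and whether two of them coincide depends only on the two atoms and the difference of the exponents. It remains to find an infinite path in a finite graph with polynomial-size vertices and a polynomial-time edge relation. This is possible in polynomial space. ∎

**Corollary 3.6.** The upper bounds of Theorem 1.1 hold.

*Proof.* By Lemmas 3.2 and 3.3, it suffices to find a plan $T$ with satisfiable $\Phi_T$. In case (a), guess $T$. In cases (b) and (c), enumerate all plans, using doubly exponential space and triply exponential time. Apply Lemma 3.5 to $\Phi_T$. ∎

## 4 Lower Bounds for Relational SAF

We now develop the example from the introduction into a way of handling numbers with exponentially many bits. Using smaller numbers as bit positions goes back to Stockmeyer [7], and Voigt [8] used such counters for the separated fragment. The difficulty in SAF is that the bits of a universally quantified element can be inspected only existentially.

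### 4.1 Tests, Scales, and Codes

A *test* is a formula generated from unary literals $P(v)$ and $\neg P(v)$ by $\wedge,\vee,\forall,\exists$ and the two constructions

$$\exists u.\,(E(v,u)\wedge\chi),\qquad\exists u.\,(\neg E(v,u)\wedge\chi),$$

where $E$ is a binary predicate, $u\ne v$, and $\chi$ is a test.

A test may be inserted at any positive position of an SAF sentence and applied to any variables in scope. The result is again in SAF. Indeed, put a variable $u$ introduced as above into $Y$ if $v\in Y$, and into $U_x$ if $v\in\{x\}\cup U_x$. Put all other existential variables of the test into $Y$.

A *scale* of even length $L$ on $\mathcal A$ is a surjection $\mathrm{pos}:\mathsf A\to\{0,\dots,L-1\}$, together with tests defining

$$\mathrm{pos}(v)<\mathrm{pos}(v'),\qquad \mathrm{pos}(v)\le\mathrm{pos}(v'),\qquad \mathrm{pos}(v)\text{ is even},\qquad \mathrm{pos}(v)\text{ is odd}.$$

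These yield tests $v\sim v'$ and $v\not\sim v'$ for equal and unequal positions.

The *basic scale*, of length $2^n$, reads $\mathrm{pos}$ in binary from $P_1,\dots,P_n$. Its tests are quantifier free and of polynomial length, and $\sim$ and $\not\sim$ have length $O(n)$. Incrementing a position modulo $2^n$ is expressed by

$$\mathrm{succ}(v,v'):=(P_1(v)\oplus P_1(v'))\wedge\bigwedge_{i<n}\bigl((P_{i+1}(v)\oplus P_{i+1}(v'))\leftrightarrow(P_i(v)\wedge\neg P_i(v'))\bigr),$$

where $\oplus$ is exclusive or. The SAF sentence $\mathrm{Onto}:=\forall x\exists y.\,\mathrm{succ}(x,y)$ says that $\mathrm{pos}$ is surjective.

Fix a scale and a binary predicate $E$. An element $a$ is a *code* for a number $w<2^L$ if, for all $b$,

$$E(a,b)\iff w[\mathrm{pos}(b)]=1.$$

An element codes at most one number, and may code none. Define

$$\mathrm{bit}_1(v,z):=\exists u.\,(E(v,u)\wedge u\sim z),\qquad \mathrm{bit}_0(v,z):=\exists u.\,(\neg E(v,u)\wedge u\sim z).$$

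If $v$ codes $w$, then $\mathrm{bit}_i(v,z)$ holds exactly when $w[\mathrm{pos}(z)]=i$.

A *bit property* of numbers $w_1,\dots,w_r<2^L$ is a first-order sentence about $(\{0,\dots,L-1\},<,\mathrm{Even},W_1,\dots,W_r)$, where $W_i$ is the set of one-bits of $w_i$. Equality of positions is expressed using $<$.

**Lemma 4.1.** For every bit property $\omega$ there is a test $\langle\omega\rangle(v_1,\dots,v_r)$ that holds of codes for $w_1,\dots,w_r$ exactly when $\omega$ holds of these numbers. Its length is $O(q\cdot\mathrm{len}(\omega))$, where $q$ bounds the lengths of the scale's tests.

*Proof.* Put $\omega$ into negation normal form. Replace order and parity literals by the tests of the scale, $W_i(z)$ by $\mathrm{bit}_1(v_i,z)$, and $\neg W_i(z)$ by $\mathrm{bit}_0(v_i,z)$. Since $\mathrm{pos}$ is surjective, quantification over elements simulates quantification over positions. ∎

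For a formula $C(y)$, let $\mathrm{Gen}(C)$ be the conjunction of

$$\exists y.\ C(y)\wedge\forall x'.\,\neg E(y,x')$$

and

$$\begin{aligned}\forall xz\,\exists y.\ C(y)\wedge\forall x'.\ &\bigl(E(y,x')\wedge(\mathrm{bit}_1(x,x')\vee x'\sim z)\bigr)\\ {}\vee{}&\bigl(\neg E(y,x')\wedge\mathrm{bit}_0(x,x')\wedge x'\not\sim z\bigr).\end{aligned}$$

We put $y$ into $Y$. Apart from tests and $C$, the only atom is $E(y,x')$, which is permitted because $y\in Y_{x'}$. We write $\mathrm{Gen}$ when $C$ is omitted.

**Lemma 4.2.** Let $\mathcal A$ carry a scale of length $L$.

- (a) If $\mathrm{Gen}(C)$ holds, then every $w<2^L$ has a code satisfying $C$.
- (b) If every element is a code satisfying $C$, and every $w<2^L$ has a code, then $\mathrm{Gen}(C)$ holds.

*Proof.* The first conjunct asks for a code for $0$ satisfying $C$. When $x$ codes $w$, the second asks for a code, satisfying $C$, of the number obtained from $w$ by setting bit $\mathrm{pos}(z)$ to $1$. This proves (b). It also proves (a), by induction on the number of one-bits. ∎

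**Theorem 4.3.** For each $n\ge1$ there is a satisfiable SAF sentence of length $O(n)$ all of whose models have at least $2^{2^n}$ elements.

*Proof.* Take $\mathrm{Onto}\wedge\mathrm{Gen}$ over the basic scale, with $L=2^n$. The size bound is Lemma 4.2(a). By Lemma 4.2(b), the sentence holds in the *standard structure*, which has domain $\{0,\dots,2^L-1\}$, positions $\mathrm{pos}(a)=a\bmod L$, and $E(a,b)\iff a[b\bmod L]=1$. ∎

### 4.2 Tilings

Put $N=2^{L/2}$. Identify a number $w<2^L$ with the point of $\mathbb Z_N^2$ whose coordinates are formed by the even and the odd bits of $w$.

Incrementing a coordinate flips exactly those of its bits below which all its bits are $1$. Thus horizontal and vertical succession are fixed bit properties $\omega_H,\omega_V$. Being the point $(i,0)$ is a bit property $\omega_i$ of length polynomial in $i$.

Given a domino system and an initial condition, introduce unary predicates $Q_d$ for $d\in D$. Let $\mathrm{Tile}$ say that each element satisfies exactly one $Q_d$, and that

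$$\forall xx'.\ \langle\neg\omega_Z\rangle(x,x')\vee\bigvee_{(d,d')\in Z}\bigl(Q_d(x)\wedge Q_{d'}(x')\bigr)\qquad(Z\in\{H,V\}),$$

$$\forall x.\ \langle\neg\omega_i\rangle(x)\vee Q_{d_i}(x)\qquad(i<k).$$

All these conjuncts are tests.

**Theorem 4.4.** Satisfiability for SAF is 2-NExpTime-hard.

*Proof.* Consider $\mathrm{Onto}\wedge\mathrm{Gen}\wedge\mathrm{Tile}$ over the basic scale. In a model, choose one code for each point, using Lemma 4.2(a). By Lemma 4.1, the predicates $Q_d$ on these codes define a tiling with the given initial condition.

Conversely, a tiling turns the standard structure into a model, since all of its elements are codes. As $N=2^{2^{n-1}}$, Proposition 2.2 gives the result with $n$ polynomial in the input length. ∎

### 4.3 Relation to Maslov's Class

Voigt [11, Proposition 5.11] shows that SAF lies in a version of Maslov's class. That version constrains only the *terminal* prefix of each atom, obtained by discarding the initial existential quantifiers among those binding its variables.

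The class $\overline K$ of [3] constrains the whole prefix. It must have length at most one, end with an existential quantifier, or consist of the designated universal quantifiers. Leading existential quantifiers of the sentence are treated as constants.

The atom $E(y,x')$ in the second conjunct of $\mathrm{Gen}$ has prefix $\exists y\forall x'$, and $\exists y$ is not leading. It is therefore permitted by the first definition but not by the second. No efficient translation can bridge this difference: by Theorem 4.4 and the nondeterministic time hierarchy theorem, satisfiability for SAF is not in NExpTime.

## 5 Separateness and Function Symbols

Function symbols do not change the complexity of AF [4]. In SAF they do, because the atoms $P(y,x)$, with $y$ ranging over the codes, give each element $x$ a memory of doubly exponential size. A function symbol can pass all of this memory from $x$ to $f(x)$.

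We use it as a Turing machine tape. Since the codes are generated one at a time, our formulas do not refer to two neighboring cells together. Instead, the cell under the head announces its address bit by bit, and every cell checks whether it is the next one to be visited.

**Theorem 5.1.** Satisfiability for SAF$[F]$ is 2-ExpSpace-hard if $F$ contains a unary symbol. It is 3-ExpTime-hard if $F$ contains two unary symbols or a symbol of arity at least two.

*Proof.* Suppose first that unary symbols $f_1,\dots,f_r$ are available, where $r\in\{1,2\}$.

*Machines.* An *instruction* $(q,a,\delta)$ writes $a$, moves the head by $\delta\in\{-1,+1\}$, and enters state $q$. An *$r$-machine* has, for each state $q$ and symbol $a'$, a set $\Delta(q,a')$ of $r$-tuples of instructions. Its tape is cyclic with $2^L$ cells, where $L=2^n$.

A *situation* consists of tape contents, a head position, and a pending instruction $(q,a,\delta)$. A *successor tuple* is obtained by executing this instruction, reading the symbol $a'$ now under the head, and choosing a tuple in $\Delta(q,a')$. Its entries become the pending instructions of $r$ new situations.

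Initially the input occupies cells $1,\dots,k$, the head is at $0$, and the pending instruction is $\iota_0=(q_0,\text{blank},+1)$. The machine *survives* if there is a full infinite $r$-ary tree of situations, rooted at the initial one, in which the children of each node form a successor tuple.

A space-bounded nondeterministic machine that always halts becomes a $1$-machine if accepting states loop and rejecting states have empty $\Delta$. Likewise, an alternating machine with binary universal branching becomes a $2$-machine, with pairs $(\iota,\iota)$ for existential choices. Alternating doubly exponential space equals 3-ExpTime [2]. So, with $n$ polynomial in the input length, survival is 2-ExpSpace-hard for $r=1$ and 3-ExpTime-hard for $r=2$.

*The sentence.* Use the basic scale, and let $\mathrm{first}(x)$ and $\mathrm{last}(x)$ be quantifier-free formulas for positions $0$ and $L-1$. Introduce unary predicates $\mathrm{Ins}_\iota,\mathrm{Bus},\mathrm{Carry}$ and binary predicates $\mathrm{Sym}_a,\mathrm{Head},\mathrm{Ok}$. Let $\mathrm{right}(x)$ be the disjunction of all $\mathrm{Ins}_{(q,a,+1)}(x)$, and put

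$$\mathrm{match}(y,x):=\mathrm{Ok}(y,x)\wedge\bigl(E(y,x)\leftrightarrow(\mathrm{Bus}(x)\oplus\mathrm{Carry}(x))\bigr).$$

The following conditions are quantifier free, with $f$ ranging over $f_1,\dots,f_r$.

- (G1) Exactly one $\mathrm{Ins}_\iota(x)$ holds, $\mathrm{succ}(x,f(x))$ holds, and $\mathrm{first}(x)\to\mathrm{Carry}(x)$.
- (G2) If $\neg\mathrm{last}(x)$, then $f(x)$ has the same instruction as $x$, and $\mathrm{Carry}(f(x))\leftrightarrow\bigl(\mathrm{Carry}(x)\wedge(\mathrm{Bus}(x)\leftrightarrow\mathrm{right}(x))\bigr)$.
- (C1) Exactly one $\mathrm{Sym}_a(y,x)$ holds, $\mathrm{first}(x)\to\mathrm{Ok}(y,x)$, and $\mathrm{Head}(y,x)\to(\mathrm{Bus}(x)\leftrightarrow E(y,x))$.
- (C2) If $\neg\mathrm{last}(x)$, then $\mathrm{Head}$ and all $\mathrm{Sym}_a$ have the same values at $(y,f(x))$ as at $(y,x)$, and $\mathrm{Ok}(y,f(x))\leftrightarrow\mathrm{match}(y,x)$.
- (C3) If $\mathrm{last}(x)$, then $\mathrm{Head}(y,f(x))\leftrightarrow\mathrm{match}(y,x)$. In this case, the symbol at $(y,f(x))$ is the one written by the instruction of $x$ if $\mathrm{Head}(y,x)$, and the symbol at $(y,x)$ otherwise.
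- (C4) If $\mathrm{last}(x)\wedge\mathrm{match}(y,x)\wedge\mathrm{Ins}_{(q,a,\delta)}(x)\wedge\mathrm{Sym}_{a'}(y,x)$, then $\bigvee_{\bar\iota\in\Delta(q,a')}\bigwedge_{i\in[r]}\mathrm{Ins}_{\iota_i}(f_i(x))$.

Let $\kappa_a$ be the bit property saying that cell $w$ initially contains $a$. It is a Boolean combination of the properties $w=i$ for $i\in[k]$, and so has polynomial length. Let $\mathrm{Cell}(y)$, with a further free variable $y_0$, be the conjunction of $\forall x.\,\text{(C1)–(C4)}$ and the formulas

$$\bigvee_a\bigl(\mathrm{Sym}_a(y,y_0)\wedge\langle\kappa_a\rangle(y)\bigr),$$

$$\bigl(\mathrm{Head}(y,y_0)\wedge\langle w=0\rangle(y)\bigr)\vee\bigl(\neg\mathrm{Head}(y,y_0)\wedge\langle w\ne0\rangle(y)\bigr).$$

The reduction outputs

$$\exists y_0.\ \mathrm{first}(y_0)\wedge\mathrm{Ins}_{\iota_0}(y_0)\wedge\bigl(\forall x.\,\text{(G1)}\wedge\text{(G2)}\bigr)\wedge\mathrm{Gen}(\mathrm{Cell}).$$

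This sentence has polynomial length. It lies in SAF$[F]$ with $y_0,y\in Y$, because the quantifier $\forall x$ of $\mathrm{Cell}(y)$ is in the scope of $\exists y$.

*From a model to a run.* By (G1), $\mathrm{pos}$ is surjective. By Lemma 4.2(a), we can choose for each $w$ a code $c_w$ satisfying $\mathrm{Cell}$. An element $e$ of position $0$ *represents* a situation if it carries the pending instruction, and $\mathrm{Head}(c_w,e)$ and $\mathrm{Sym}_a(c_w,e)$ describe the head and the tape for all $w$. The value of $y_0$ represents the initial situation.

Let $e$ represent a situation with head position $w_0$ and pending move $\delta$. Put $w_1=w_0+\delta\bmod2^L$, and $e_i=f_1^i(e)$ for $0\le i<L$. Then $\mathrm{pos}(e_i)=i$. By (G2) and (C2), the instruction, head, and tape are the same at all $e_i$.

By (C1), $\mathrm{Bus}(e_i)$ is the bit $w_0[i]$. By (G1) and (G2), $\mathrm{Carry}(e_i)$ is the carry into position $i$ when $\delta=+1$, and the borrow when $\delta=-1$. Their exclusive or is therefore $w_1[i]$.

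By induction on $i$, the formula $\mathrm{match}(c_w,e_i)$ holds exactly when $w$ and $w_1$ agree on bits $0,\dots,i$. In particular, $\mathrm{match}(c_w,e_{L-1})$ holds exactly for $w=w_1$. Since $w_1\ne w_0$, the write does not affect cell $w_1$. So (C3) and (C4) show that $f_1(e_{L-1}),\dots,f_r(e_{L-1})$ represent a successor tuple. Repeating the argument shows that the machine survives.

*From a run to a model.* Given an infinite tree of situations, take the domain $\{0,\dots,2^L-1\}\times[r]^*$, with $f_i(w,t)=(w,ti)$ and $\mathrm{pos}(w,t)=|t|\bmod L$. Associate with $t$ the situation addressed by its letters at places $L,2L,3L,\dots$. Let $w_0,w_1$ be its current and next head positions, and let $i=|t|\bmod L$.

An element with second component $t$ carries the pending instruction of this situation, the bus bit $w_0[i]$, and the carry or borrow into position $i$. On a pair $((w,t'),(w',t))$, we interpret the binary predicates as follows:

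- $E$ holds if $w[i]=1$;
- $\mathrm{Head}$ holds if $w=w_0$;
- $\mathrm{Sym}_a$ holds if cell $w$ contains $a$;
- $\mathrm{Ok}$ holds if $w$ and $w_1$ agree below bit $i$.

Set $y_0=(0,\varepsilon)$. Then (G1) and (G2) hold, and every element $(w,t)$ is a code for $w$ satisfying $\mathrm{Cell}$. By Lemma 4.2(b), we have a model.

*Larger arity.* If $F$ contains a symbol $g$ of arity at least two, use the terms $f_1(x):=g(x,\dots,x)$ and $f_2(x):=g(x,\dots,x,f_1(x))$. In the model just constructed, $f_1$ has no fixed point, so $g$ can be interpreted to satisfy both equations. ∎

Corollary 3.6 and Theorems 4.4 and 5.1 together prove Theorem 1.1.

## 6 Equality and the Separated Gödel–Kalmár–Schütte Fragment

GKS is the equality-free relational class $\exists^*\forall\forall\exists^*$. Its separated extension SGKS [11, Definition 6.1] is defined like SAF, except that universal variables may be grouped into disjoint pairs $\{x,x'\}$, with $\forall x'$ in the scope of $\forall x$. A pair has one set $U_x$, quantified within the scope of both its variables. Its atoms may use $Y_x\cup\{x,x'\}\cup U_x$.

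Decidability of SGKS is derived in [11] from the statement that every SGKS sentence has a GKS equivalent. We cannot use that statement.

**Proposition 6.1.** The SGKS sentence

$$\forall x\,\exists y\,\forall x'.\ \bigl(P(y)\wedge\neg R_1(x,x')\bigr)\vee\bigl(\neg P(y)\wedge\neg R_2(x,x')\bigr)$$

has no equivalent relational $\exists^*\forall\forall\exists^*$ sentence, even with equality.

*Proof.* Let $\mathcal A$ be the disjoint union of countably infinitely many $R_1$-edges, $R_2$-edges, and isolated points, with $P$ true at exactly one isolated point. It satisfies the sentence. Obtain $\mathcal B$ by adding elements $a,b,c$ with $R_1(a,b)$ and $R_2(a,c)$. The sentence fails in $\mathcal B$ at $x=a$.

Suppose that $\exists\bar z\forall x_1x_2\exists\bar u.\,\chi$, with $\chi$ quantifier free, holds in $\mathcal A$ with witnesses $\bar d$ for $\bar z$. Any two elements of $\mathcal B$ lie in a substructure obtained by deleting one of $a,b,c$. That substructure is isomorphic to $\mathcal A$ by a map fixing $\bar d$, so it contains witnesses for $\bar u$. These are also witnesses in $\mathcal B$. Thus every such sentence true in $\mathcal A$ is true in $\mathcal B$. ∎

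Voigt's quantifier shifting does yield a reduction once auxiliary predicates are allowed.

**Lemma 6.2.** From an SGKS sentence of length $\ell$ one can compute an equisatisfiable GKS sentence that entails it, in time bounded by a tower of height $O(\ell)$. The same holds for relational SAF with equality and AF with equality.

*Proof.* Start from a prenex sentence and process the quantifiers from the inside out. Bring the scope of $\exists v$ into disjunctive normal form, and that of $\forall v$ into conjunctive normal form, treating quantified subformulas as atoms. Distribute the quantifier, and restrict each copy to the constituents in which $v$ is free. Each step costs at most one exponential.

Call a set $Z=\{x,x'\}\cup U_x$, or $Z=\{x\}\cup U_x$ for unpaired $x$, a *group*. The process maintains two properties:

- A subformula starting with a quantifier from a group $Z$ contains only variables from $Y_x\cup Z$, and binds only variables from $Z$.
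- A subformula starting with $\exists y$, for $y\in Y$, has free variables only from $Y$.

For the first, a constituent with a free variable from $Z$ is a literal over $Y_x\cup Z$ or, by induction, starts with a quantifier from $Z$. For the second, suppose that $y$ is free in a constituent together with a variable of some group. Then $y\in Y_x$ for that group. So all variables of the group were processed before $y$, and none of them can still be free.

At the end, no $\exists y$ with $y\in Y$ lies below a universal quantifier. Rename bound variables apart and pull these quantifiers to the front as $\exists\bar y$. All remaining sequences of nested quantifiers have the form $\forall^{\le2}\exists^*$.

Working from the inside out, replace each subformula $\forall v.\,\chi$ by a fresh atom $R(\bar y,\bar x)$, where $\bar x$ lists its free variables outside $\bar y$. There is at most one of these. Add the conjunct $\forall\bar x\forall v.\,(\neg R(\bar y,\bar x)\vee\chi)$ under $\exists\bar y$.

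All replaced occurrences are positive, so the result is equisatisfiable with the original sentence and entails it. It is an existentially quantified conjunction of $\forall^{\le2}\exists^*$ formulas, and thus has a GKS prenex form. For SAF with equality, $\bar x$ is always empty, and one universal quantifier suffices. ∎

In particular, SGKS retains decidability and the finite model property.

**Theorem 6.3.** Satisfiability is Tower-complete for SGKS and for relational SAF with equality.

*Proof.* Membership follows from Lemma 6.2, since GKS and AF with equality are decidable in elementary time [1, Sections 6.2 and 6.3].

For hardness, put $L_0=2$ and $L_{k+1}=2^{L_k}$. We axiomatize scales $\mathrm{pos}_k$ of length $L_k$, starting with $\mathrm{Onto}$ for the basic scale on $P_1$. Given scale $k$, let $\mathrm{Gen}_k$ be $\mathrm{Gen}$ for this scale and a fresh predicate $E_k$. To obtain scale $k+1$, we must be able to read a number from every element.

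In SGKS, add the sentence

$$\forall xz\,\exists y\,\forall x'.\ x'\not\sim_k z\vee\bigl(E_k(x,x')\leftrightarrow P_1(y)\bigr),$$

in which $x$ is paired with $x'$. Since $P_1$ takes both truth values, it says that every element is a code. Let $\mathrm{pos}_{k+1}(a)$ be the number coded by $a$.

In SAF with equality, use a fresh unary predicate $D_k$ and add instead

$$\forall x\,\exists y.\ D_k(y)\wedge y\sim_k x\wedge\forall x'.\,\bigl(\neg D_k(x')\vee x'\not\sim_k x\vee x'\approx y\bigr).$$

This says that $D_k$ contains exactly one element $b_i$ of each position $i$. Let bit $i$ of $\mathrm{pos}_{k+1}(a)$ be the truth value of $E_k(a,b_i)$. To read these bits, add the conjunct $D_k(u)$ to the two bit tests used in Lemma 4.1.

In both cases, Lemma 4.1 now applies to the numbers $\mathrm{pos}_{k+1}(a)$ of arbitrary elements. A code for $w$ receives the value $w$, so $\mathrm{Gen}_k$ makes $\mathrm{pos}_{k+1}$ surjective. Order and parity are fixed bit properties. Hence $\mathrm{pos}_{k+1}$ is a scale, whose tests are longer than those of scale $k$ by at most a constant factor.

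Conjoin the axioms for all $k<n$ with $\mathrm{Gen}_n$ and with $\mathrm{Tile}$ for scale $n$. The resulting sentence has length $2^{O(n)}$ times a polynomial in the size of the tiling instance. As in Theorem 4.4, every model yields a tiling of $\mathbb Z_N^2$ for $N=2^{L_n/2}$.

Conversely, take the domain $\{0,\dots,L_{n+1}-1\}$. Let $P_1$ be the set of odd numbers, let $D_k=\{0,\dots,L_k-1\}$, and let $E_k(a,b)$ hold exactly when $a[b\bmod L_k]=1$. By induction, $\mathrm{pos}_k(a)=a\bmod L_k$, and at level $k$ every $a$ codes $a\bmod L_{k+1}$. All scale axioms and $\mathrm{Gen}_n$ therefore hold, and a tiling supplies the predicates $Q_d$.

Proposition 2.2, with $n$ elementary in the input length, gives Tower-hardness. ∎

## 7 Conclusion

Without equality, satisfiability for SAF lies exactly two exponentials above the bounds NP, PSpace, and ExpTime for $\exists^*\forall$ sentences with the same function symbols. The tower of exponentials in the translation of [11] can therefore be avoided for this purpose, and Theorem 1.1 shows what must remain. Our reduction preserves satisfiability only, and says nothing about the length of equivalent AF sentences.

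The elementary bounds depend on the freedom to add witnesses. Equality, or a second universal variable in an atom, restricts that freedom enough to make the counter construction repeatable.

One extension considered in [11] is not settled here: SAF with both equality and one unary function symbol, which corresponds to the Shelah fragment. Theorem 6.3 shows that it is Tower-hard, but we give no matching upper bound.

## References

[1] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.

[2] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[3] O. Fiuk, E. Kieroński, and V. Michielini. On the complexity of Maslov's class $\overline K$. *LICS*, 2024. Extended version: arXiv:2407.13339.

[4] E. Grädel. Satisfiability of formulae with one $\forall$ is decidable in exponential time. *Archive for Mathematical Logic* 29, 1990.

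[5] E. Grädel, P. G. Kolaitis, and M. Y. Vardi. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic* 3, 1997.

[6] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[7] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.

[8] M. Voigt. A fine-grained hierarchy of hard problems in the separated fragment. *LICS*, 2017. arXiv:1704.02145.

[9] M. Voigt. On generalizing decidable standard prefix classes of first-order logic. arXiv:1706.03949, 2017.

[10] M. Voigt. *Decidable Fragments of First-Order Logic and of First-Order Linear Arithmetic with Uninterpreted Predicates.* PhD thesis, Universität des Saarlandes, 2019.

[11] M. Voigt. Separateness of variables — a novel perspective on decidable first-order fragments. arXiv:1911.11500, 2019.
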